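# A Short Proof of Stable Matching with Proportionality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Vohra (2019) study markets in which each hospital places lower and upper bounds on the proportions of disjoint types of doctors. They obtain a stable matching by rounding a fractional one and moving each bound by at most 2 divided by the number of doctors assigned to the hospital. We give a short proof that quotes only Brouwer's fixed point theorem and treats lower and upper bounds together. One convention is needed: if rounding removes a type from a hospital altogether, a bound made trivial in this way still counts as limiting the hospital's size. The original proof relies on this too, and we show that the rounded matching can be unstable without it.

**Keywords:** stable matching • diversity • Brouwer's theorem

## 1. Introduction

School districts often state their diversity goals as percentages. A school may be asked, for instance, to draw between 30% and 50% of its students from low-income families. Such a rule makes students complements, because admitting one can create room for another of a different type. As a result, a stable matching may fail to exist.

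Nguyen and Vohra (2019, Theorems 5 and 7) restore existence by letting the percentages move slightly. They find a fractional matching that meets every constraint, round it, and modify the bounds to fit the result. Capacities are untouched, and the bounds at a school move by at most $2/(\#\text{ assigned students})$.

Most of their effort goes into the fractional matching. They list the generators of the cone defined by the proportionality constraints, give every agent a ranking of those generators, and apply Scarf's lemma. Each possible failure of stability must then be converted into an undominated generator. Upper bounds call for new generators, new rankings, and a second case analysis.

We work with the assignment variables directly. Each school records its priorities as a vector of ranks and chooses, among the feasible fractional classes available to it, the one nearest to that vector. Brouwer's theorem makes these choices consistent. If a rounding of the result were unstable, some school could get nearer to its vector by a small expansion or a small swap.

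Two details of the statement need care.

- Rounding can remove a type from a nonempty school and turn the ratio defining its "effective capacity" into $0/0$. We count the bound responsible as still limiting the school, as the original proof implicitly does. In all other cases we obtain stability exactly as originally defined.
- We prove the error bound $2/(\#\text{ assigned students})$ announced in the introduction of the original paper. Its later sections display a slightly different denominator, which we recover whenever the school's size is not rounded down.

Section 6 shows that the original claims fail without these two qualifications.

### 1.1. Related Work

We know of no proof of the theorem other than the original. The relevant earlier work falls into three groups.

**1.1.1. Scarf's Lemma.** Nguyen and Vohra (2018) combine the lemma of Scarf (1967) with rounding to handle couples, and Nguyen et al. (2021) use it for knapsack constraints. We take the model, the stability concept, and the rule for modifying the bounds from Nguyen and Vohra (2019).

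**1.1.2. Fixed Points.** Adachi (2000) and Fleiner (2003), among others, describe stable matchings as fixed points. Closest to our argument, Che et al. (2019) show that with a continuum of workers, continuity of choice can replace substitutability. They apply a fixed point theorem to the workers available to each firm. Our Lemma 1 is a finite-dimensional version of their idea, proved from scratch for one choice rule. Huang (2022) combines their theorem with an integrality condition to obtain exactly stable matchings. Song et al. (2026) round an equilibrium in a model with committee preferences. Choice by distance to an ideal point appears in Echenique and Yenmez (2015), where the point encodes a distribution of types. Ours encodes priorities.

**1.1.3. Rounding.** Our Lemma 2 is the standard flow rounding used by Nguyen and Vohra (2019); see also Budish et al. (2013). We include its short proof.

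Our contribution is to show that the nearest-point rule yields bilateral stability directly, with no need for the cone or its generators.

Section 2 sets out the model and Section 3 constructs the fractional matching. Section 4 rounds it and states the theorem, whose proof is completed in Section 5. Section 6 gives two examples, and Section 7 concludes.

## 2. Proportionality Constraints and Stability

As in the original paper, we call the two sides doctors and hospitals. The sets $D$ of doctors and $H$ of hospitals are finite. Doctor $d$ has a strict preference $\succ_d$ over hospitals and being unmatched. Hospital $h$ has a strict priority order $\succ_h$ and a positive integer capacity $k_h$.

Let $D^h$ be the set of doctors $d$ such that $d$ and $h$ are mutually acceptable. It is partitioned into types $D^h_1,\dots,D^h_{T_h}$, and the partition may vary with $h$. The types have parameters satisfying

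$$0\le\alpha^h_t\le\beta^h_t\le 1,\qquad \sum_t\alpha^h_t\le 1\le\sum_t\beta^h_t. \tag{1}$$

We drop the superscript on $\alpha$ and $\beta$ when the hospital is clear.

For $y\in\mathbb R_+^{D^h}$, write $|y|=\sum_d y_d$ and $|y|_t=\sum_{d\in D^h_t}y_d$. Let $P_h$ be the set of such $y$ with $|y|\le k_h$ and

$$\alpha_t|y|\le |y|_t\le\beta_t|y|\qquad\text{for all }t. \tag{2}$$

The inequalities in (2) are the *lower bound* and the *upper bound* of type $t$. A bound *binds* if it holds with equality. The set $P_h$ is compact and convex and contains $0$.

A *fractional matching* is a family of vectors $x_h=(x_{dh})_{d\in D^h}\ge0$ with $\sum_h x_{dh}\le1$ for every $d$, where $x_{dh}=0$ if $d\notin D^h$. It is *feasible* if $x_h\in P_h$ for every $h$. A *matching* $\mu$ is an integral fractional matching. We write $\mu(h)$ for the doctors assigned to $h$, and $\mu(d)$ for the assignment of $d$.

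### 2.1. Bilateral Stability

**Definition 1 (Waitlist).** Given a matching $\mu$, a doctor $d\in D^h$ is *waitlisted* at $h$ if $h\succ_d\mu(d)$.

**Definition 2 (Bilateral Stability).** A feasible matching $\mu$ is *stable* if the following hold at every hospital $h$ with a nonempty waitlist. Here $W$ is the set of types containing a doctor waitlisted at $h$.

**(S1)** At least one of the following is true:

- (a) $|\mu(h)|=k_h$;
- (b) for some $t\notin W$, the lower bound of $t$ binds and $\alpha_t>0$;
- (c) the upper bound of every $t\in W$ binds and $\sum_{t\in W}\beta_t<1$.

**(S2)** If $d$ is waitlisted at $h$, $d'\in\mu(h)$, and $d\succ_h d'$, then $d$ and $d'$ have different types. Moreover, the upper bound of the type of $d$ binds, or the lower bound of the type of $d'$ binds.

Thus $h$ can neither grow from its waitlist nor trade one of its doctors for a better one.

**Remark 1.** This restates Definitions 8–10 of Nguyen and Vohra (2019). Put $m=|\mu(h)|$ and $m_t=|\mu(h)\cap D^h_t|$. Their *effective capacity* is the minimum of $k_h$ and of those ratios

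$$\frac{m_t}{\alpha_t}\quad(t\notin W),\qquad \frac{m-\sum_{t\in U}m_t}{1-\sum_{t\in U}\beta_t}\quad(U\supseteq W)$$

whose denominators are positive. By feasibility, each ratio is at least $m$. The first equals $m$ exactly when the lower bound of $t$ binds. The second equals $m$ exactly when all upper bounds in $U$ bind, and then $U=W$ works as well. So (S1) says that $h$ is at its effective capacity. Given (S1), the two alternatives in (S2) say that $d$ is *surplus* or $d'$ is *protected*.

**Remark 2.** Call the inequalities $\alpha_t>0$ in (b) and $\sum_{t\in W}\beta_t<1$ in (c) the *sign conditions*. Modifying the parameters can destroy a sign condition, which produces a ratio $0/0$ above. The original proof does not check the sign conditions. Through its Remarks 1 and 6, it regards a hospital as being at its effective capacity as soon as the relevant bounds bind. We prove that these bounds bind and, in addition, that the sign conditions hold for the *original* parameters. We also show that they hold for the modified parameters unless rounding removes a type from a nonempty hospital.

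## 3. Fractional Stable Matching

The only result we quote is Brouwer's theorem: *a continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.*

Let $P=\prod_h P_h$. For $x\in P$, define the amount of $d$ *available* to $h$, and the resulting set of options for $h$, by

$$a_{dh}(x)=\max\Big\{0,\;1-\sum_{g\succ_d h}x_{dg}\Big\},\qquad Q_h(x)=\{y\in P_h:\ y_d\le a_{dh}(x)\text{ for all }d\in D^h\}.$$

Number the doctors of $D^h$ as $1,2,\dots$ from lowest to highest priority. Let $r_{dh}$ be the number given to $d$, and let $r_h=(r_{dh})_{d\in D^h}$.

**Lemma 1.** *There is a feasible fractional matching $x$ such that, for every $h$, the vector $x_h$ is the point of $Q_h(x)$ nearest to $r_h$ in Euclidean distance.*

*Proof.* For $x\in P$, the set $Q_h(x)$ is compact and convex and contains $0$. It therefore has a unique point $C_h(x)$ nearest to $r_h$.

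We claim that $C_h$ is continuous. Since $P_h$ is compact, it suffices to show that if $x^j\to x$ and $C_h(x^j)\to y$, then $y$ equals $w:=C_h(x)$. Continuity of $a_{dh}$ gives $y\in Q_h(x)$. For $0<\lambda<1$, the vector $\lambda w$ lies in $P_h$, and each coordinate $\lambda w_d$ is either zero or strictly less than $a_{dh}(x)$. Hence $\lambda w\in Q_h(x^j)$ for all large $j$, and so $\|y-r_h\|\le\|\lambda w-r_h\|$. Letting $\lambda\to1$ and using uniqueness gives $y=w$.

By Brouwer's theorem, the map $(C_h)_{h\in H}:P\to P$ has a fixed point $x$. To see that no doctor $d$ is overassigned, let $h$ be her least preferred hospital with $x_{dh}>0$, if there is one. Then $0<x_{dh}\le a_{dh}(x)$, which gives $\sum_g x_{dg}\le1$. ∎

From now on, $x$ denotes such a fractional matching.

## 4. Integral Matching

### 4.1. Rounding

A *rounding* of $x$ is a matching in which each of the quantities $\sum_g x_{dg}$, $x_{dh}$, $|x_h|_t$, and $|x_h|$ is replaced by its floor or its ceiling. In particular, those that are integers do not change.

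**Lemma 2.** *A rounding of $x$ exists.*

*Proof.* Form a network with a root $s$ and a node for each doctor, each pair $(h,t)$, and each hospital. On the arcs

$$s\to d,\qquad d\to(h,t)\ \ \text{for } d\in D^h_t,\qquad (h,t)\to h,\qquad h\to s,$$

place the flows $\sum_g x_{dg}$, $x_{dh}$, $|x_h|_t$, and $|x_h|$, respectively. Flow is conserved at every node, so no node meets exactly one arc with nonintegral flow. If there are such arcs, they therefore contain a cycle, ignoring directions. Push flow around this cycle until one of its arcs first becomes integral, and repeat. Integral arcs are never altered, so the process ends. Every flow stays between its initial floor and ceiling. ∎

Fix any rounding $\mu$. When a hospital $h$ is under discussion, write

$$n=|x_h|,\qquad n_t=|x_h|_t,\qquad m=|\mu(h)|,\qquad m_t=|\mu(h)\cap D^h_t|.$$

### 4.2. Modifying α and β

If $m=0$, leave the parameters of $h$ unchanged. If $m>0$, reset a parameter to the realized proportion $m_t/m$ whenever its bound binds at $x$ or is violated by $\mu$, and leave the others unchanged. Call the result $(\bar\alpha,\bar\beta)$.

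When $m>0$, we have $\bar\alpha_t\le m_t/m\le\bar\beta_t$ for all $t$. Thus the new parameters satisfy (1), and $\mu$ satisfies (2) for them. Since $m\le\lceil n\rceil\le k_h$, the matching $\mu$ is feasible for $(\bar\alpha,\bar\beta)$.

**Theorem 1 (Nguyen and Vohra).** *In any instance satisfying (1), let $x$ be as in Lemma 1, let $\mu$ be any rounding of $x$, and let $(\bar\alpha,\bar\beta)$ be the modified parameters. Keep all preferences and capacities unchanged.*

1. *The matching $\mu$ is feasible and stable for $(\bar\alpha,\bar\beta)$, with the sign conditions read from $(\alpha,\beta)$.*
2. *The sign conditions may instead be read from $(\bar\alpha,\bar\beta)$ at every hospital that is empty or has no type with $n_t>0=m_t$.*
3. *At every nonempty hospital $h$, and for every type $t$,*

$$|\bar\alpha^h_t-\alpha^h_t|<\frac{2}{|\mu(h)|}\qquad\text{and}\qquad|\bar\beta^h_t-\beta^h_t|<\frac{2}{|\mu(h)|}.$$

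If every $\beta_t$ is $1$, so is every $\bar\beta_t$, because $n_t=n$ forces $m_t=m$. The theorem therefore includes the case of lower bounds alone.

We prove part 3 next, and parts 1 and 2 in Section 5.

### 4.3. Proximity Bounds

Let $m>0$, so that $n>0$. A parameter that is reset either equals $n_t/n$, or belongs to a bound that $x$ satisfies and $\mu$ violates. In both cases it lies between $n_t/n$ and $m_t/m$. Since $|m_t-n_t|<1$ and $|m-n|<1$, it moves by at most

$$\left|\frac{m_t}{m}-\frac{n_t}{n}\right|=\frac1m\left|(m_t-n_t)-\frac{n_t}{n}(m-n)\right|<\frac{1+\frac{n_t}{n}|m-n|}{m}<\frac2m. \tag{3}$$

This proves part 3.

## 5. Stability of μ

Two observations connect $\mu$ to $x$.

**Observation 1.** A bound that binds at $x$ for $(\alpha,\beta)$ binds at $\mu$ for $(\bar\alpha,\bar\beta)$.

If $m>0$, this holds by the definition of the new parameters. If $m=0$, every bound binds.

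**Observation 2.** If $d\in\mu(h)$, then $x_{dh}>0$. If $d$ is waitlisted at $h$, then $x_{dh}<a_{dh}(x)$.

The first claim holds because rounding preserves zeros. For the second, suppose that $x_{dh}=a_{dh}(x)$. Then $x$ assigns a full unit of $d$, all of it to $h$ or to hospitals she prefers. Rounding preserves both facts, so $d$ is not waitlisted at $h$.

**Proof of Theorem 1, Parts 1 and 2.** Fix a hospital $h$ whose set $W$ of waitlisted types under $\mu$ is nonempty. We show that if (S1) or (S2) fails, then $Q_h(x)$ contains a point nearer to $r_h$ than $x_h$. This contradicts Lemma 1.

**Case 1.** (S1) fails.

Since (a) fails and rounding preserves integers, $n<k_h$. For $t\in W$, let $\gamma_t=\beta_t$ if the upper bound of $t$ binds at $x$, and let $\gamma_t=1$ otherwise. Then

$$\sum_{t\in W}\alpha_t\le1\le\sum_{t\in W}\gamma_t.$$

The first inequality follows from (1). The second is immediate unless all upper bounds in $W$ bind at $x$, and in that case it follows from Observation 1 and the failure of (c). We can therefore choose numbers $z_t\in[\alpha_t,\gamma_t]$, for $t\in W$, that sum to $1$. Put $z_t=0$ for $t\notin W$.

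For each $t\in W$, pick a waitlisted doctor of type $t$ and add $\varepsilon z_t$ to her coordinate of $x_h$. The size becomes $n+\varepsilon$, and the amount of type $t$ becomes $n_t+\varepsilon z_t$. For small $\varepsilon>0$, the new point lies in $Q_h(x)$:

- Capacity holds because $n<k_h$, and availability holds by Observation 2.
- Bounds that do not bind at $x$ remain satisfied.
- An upper bound that binds at $x$ remains satisfied because $z_t\le\beta_t$.
- A lower bound that binds at $x$ remains satisfied because $z_t\ge\alpha_t$. For $t\in W$ this holds by construction. For $t\notin W$, Observation 1 and the failure of (b) give $\alpha_t=0$.

Some coordinates have increased, none has decreased, and each is still at most $1\le r_{dh}$. The new point is therefore nearer to $r_h$.

**Case 2.** (S2) fails for a waitlisted $d$ and some $d'\in\mu(h)$ with $d\succ_h d'$.

In $x_h$, move $\varepsilon$ from $d'$ to $d$. The size is unchanged. For small $\varepsilon>0$, nonnegativity and availability hold by Observation 2.

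If $d$ and $d'$ have the same type, no bound is affected. Otherwise, only the upper bound of the type of $d$ and the lower bound of the type of $d'$ could become violated. Neither binds at $\mu$, so by Observation 1 neither binds at $x$. Hence the new point lies in $Q_h(x)$ for small $\varepsilon$.

The squared distance to $r_h$ changes by

$$2\varepsilon^2-2\varepsilon\big[(r_{dh}-r_{d'h})-(x_{dh}-x_{d'h})\big].$$

The bracket is positive because $r_{dh}-r_{d'h}\ge1>x_{dh}$. So the new point is nearer to $r_h$ for small $\varepsilon$. This proves part 1.

For part 2, the parameters of an empty hospital are unchanged. Assume then that $m>0$ and that $n_t>0$ implies $m_t>0$. If (b) holds for $t$, then $n_t\ge\alpha_tn>0$, and so $\bar\alpha_t=m_t/m>0$. If (c) holds, then $\sum_{t\in W}n_t\le n\sum_{t\in W}\beta_t<n$. Some type outside $W$ then has $n_t>0$, hence $m_t>0$, and so $\sum_{t\in W}\bar\beta_t=\sum_{t\in W}m_t/m<1$. ∎

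## 6. Boundary Cases

This section is not needed for the proof. It justifies the two qualifications made in the introduction.

In both examples, $\alpha^h_t=1/T_h$ and $\beta^h_t=1$, so each hospital must take equal amounts of its types. Priorities are arbitrary. In the fractional matching, each hospital is either full or has taken all that is available of some type. Otherwise it could add a little of one doctor of every type. That would contradict Lemma 1, and in the original construction the generator on those doctors would be undominated. This property determines the amounts below, so the examples apply to both constructions.

**Example 1 (The Sign Conditions).** Hospital $h$ has capacity 1 and types $\{d_1\}$ and $\{d_2\}$. For $i=1,2$, hospital $g_i$ has capacity 2 and types $\{d_i\}$ and $\{e_i,f_i\}$. Doctor $d_i$ prefers $h$ to $g_i$, while $e_i$ and $f_i$ accept only $g_i$.

The fractional matching gives $h$ half of each $d_i$. It gives $g_i$ the other half of $d_i$, together with half a unit of its second type.

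Every rounding sends some $d_i$ to $h$. Then $g_i$ receives exactly one of $e_i$ and $f_i$, has a vacancy, and has the other on its waitlist. Feasibility forces $\bar\alpha_1=0$ and $\bar\beta_2=1$ at $g_i$. Thus (S1) fails for every rounding if the sign conditions are read from the modified parameters.

**Example 2 (The Denominator).** Sections 5.3 and 7.3.2 of Nguyen and Vohra (2019) display the error bound $2/(1+n)$. If $m\ge n\ge1$, this follows from (3), because

$$2m-(1+m-n)(1+n)=(1-m+n)(n-1)\ge0.$$

It is trivial if $n<1$. It can fail, however, when $m<n$.

Take twelve doctors in two groups of six. Hospital $h$ has capacity 9 and accepts all of them. For $i=1,2$, hospital $g_i$ has capacity 2 and accepts group $i$. Every type is a single doctor, and a doctor in group $i$ ranks $h$ first and $g_i$ second.

The fractional matching gives $h$ three quarters of each doctor and gives the remaining quarters to $g_1$ and $g_2$. So $n=3/2$ at each $g_i$. Every rounding matches all twelve doctors, nine of them to $h$, and leaves some $g_i$ with exactly one. The lower bound of that doctor's type moves from $1/6$ to $1$. The change is $5/6$, which exceeds $2/(1+n)=4/5$.

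## 7. Conclusion

The theorem of Nguyen and Vohra, read as in Remark 2, follows from one application of Brouwer's theorem, one flow rounding, and two small perturbations. The rounding is efficient, but we give no algorithm for the fixed point, whereas Scarf's lemma comes with a pivoting procedure. Example 1 concerns roundings only. We leave open whether some other matching always achieves the same error bound with every sign condition read from the modified parameters.

## References

Adachi H (2000) On a characterization of stable matchings. *Econom. Lett.* 68(1):43–49.

Budish E, Che Y-K, Kojima F, Milgrom P (2013) Designing random allocation mechanisms: Theory and applications. *Amer. Econom. Rev.* 103(2):585–623.

Che Y-K, Kim J, Kojima F (2019) Stable matching in large economies. *Econometrica* 87(1):65–110.

Echenique F, Yenmez MB (2015) How to control controlled school choice. *Amer. Econom. Rev.* 105(8):2679–2694.

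Fleiner T (2003) A fixed-point approach to stable matchings and some applications. *Math. Oper. Res.* 28(1):103–126.

Huang C (2022) Firm-worker hypergraphs. Preprint, arXiv:2211.06887.

Nguyen H, Nguyen T, Teytelboym A (2021) Stability in matching markets with complex constraints. *Management Sci.* 67(12):7438–7454.

Nguyen T, Vohra R (2018) Near-feasible stable matchings with couples. *Amer. Econom. Rev.* 108(11):3154–3169.

Nguyen T, Vohra R (2019) Stable matching with proportionality constraints. *Oper. Res.* 67(6):1503–1519.

Scarf HE (1967) The core of an *N* person game. *Econometrica* 35(1):50–69.

Song H, Nguyen T, Lin Y (2026) Matching with committee preferences. Preprint, arXiv:2602.19009.
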